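# CF-GKAT with Counted Loops: Validation for All Trip Counts without Nesting, Undecidability with It

Claude

*Autonomous unpublished manuscript*

## Abstract

CF-GKAT decides trace equivalence of programs with non-local control flow and a finite-valued indicator variable. It cannot express that a loop runs a symbolic number of times, so it cannot validate transformations such as loop unrolling for all trip counts. We extend it with counted loops whose bounds are polynomials with natural coefficients.

If counted loops are not nested inside one another, equivalence for all parameter values is decidable. For fixed sets of tests and indicator values it is coNP-complete, and inequivalent programs differ at parameter values of polynomial bit length.

If counted loops are nested to depth two and inner bounds may mention the outer index, equivalence is undecidable. This holds for terminating programs with one action and one test that differ only in the initial value of a Boolean indicator. Nests whose bounds mention no index remain open.

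## 1 Introduction

Guarded Kleene Algebra with Tests (GKAT) compares programs by the sequences of actions they perform, leaving actions and tests uninterpreted [16]. Zhang, Kappé, Narváez and Naus [21] added `goto`, `break`, `return`, and an *indicator variable* ranging over finitely many values. Their system, CF-GKAT, validates the output of decompilers and of `goto`-elimination.

Many control-flow transformations also rely on counting. For example, unrolling turns the first program below into the second:

```
for j < 2n do { p; if t then break }                                   (1)
for j < n do { p; if t then goto l; p; if t then goto l }; label l     (2)
```

Counting interacts with indicator variables too. These programs are equivalent:

```
for j < n do { p; q }                                                  (3)
x := 0; for j < 2n do { if x = 0 then { p; x := 1 }
                                 else { q; x := 0 } }                  (4)
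```

If loop conditions are treated as uninterpreted tests, both equivalences are lost. One can instead fix $n$ and unfold the loops, but that validates a single instance. We ask whether a validator can cover *all* values of the parameters.

We allow polynomial bounds, which arise when a nest of loops is collapsed into one loop. Call a program *flat* if no counted loop occurs inside another. Flat programs may freely nest counted loops with `while` loops, jump out of them, and carry indicator values between iterations.

**Theorem 1.** *Equivalence of flat programs for all parameter values is decidable. For fixed sets of primitive tests and indicator values:*

1. *the problem is coNP-complete;*
2. *inequivalent programs differ at parameter values of polynomial bit length;*
3. *equivalence at given parameter values, written in binary, is decidable in polynomial time.*

The proof meets two obstacles. First, the loops of the two programs need not start or end together, and their relative offset can drift. We show that a refutation nevertheless needs only polynomially many accelerated steps. This describes the bad trip counts by linear constraints.

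Second, substituting polynomial bounds into those constraints gives a Diophantine problem. We avoid solving it by showing that counterexamples recur periodically, so that only the leading terms and residues of the polynomials matter.

One level of nesting changes the answer.

**Theorem 2.** *Equivalence for all parameter values is $\Pi^0_1$-complete for counted loops of nesting depth two, where inner bounds may mention the outer index. This holds for pairs `x := 0; h` and `x := 1; h` with one action, one primitive test, two indicator values, and no `while`, `goto`, `break` or `return`. It also holds at depth four when every bound is a single variable.*

In particular, it is undecidable whether the value assigned to one Boolean flag matters, even though no test in these programs can inspect a number.

**Outline.** Section 2 defines the language. Section 3 proves Theorem 1, and Section 4 proves Theorem 2. Section 5 discusses related work, and Section 6 concludes.

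## 2 Overview

### 2.1 Syntax

Fix finite sets $T$ of primitive tests, $\Sigma$ of actions, and $I\neq\emptyset$ of indicator values. A test $b$ is a Boolean combination of primitive tests and conditions $x=v$ with $v\in I$. Expressions are those of CF-GKAT with one new construct:

$$
\begin{aligned}
e,f ::={}& \mathtt{assert}\ b \mid p\in\Sigma \mid x:=v \mid e;f \mid \mathtt{if}\ b\ \mathtt{then}\ e\ \mathtt{else}\ f \mid \mathtt{while}\ b\ \mathtt{do}\ e\\
&\mid \mathtt{break}\mid\mathtt{return}\mid\mathtt{goto}\ l\mid\mathtt{label}\ l\mid \mathtt{for}\ j<P\ \mathtt{do}\ e .
\end{aligned}
$$

The *bound* $P$ is a polynomial with natural coefficients. Its variables are *parameters* $n_1,n_2,\dots$ and indices of enclosing counted loops. Bounds are written as sums of monomials, with coefficients in binary and exponents in unary. Parameters and indices occur only in bounds.

In a *program*, labels are distinct, every `goto` has a target, and every `break` lies in a loop. No `goto` enters a counted loop from outside. The *depth* of a program is its maximal nesting of counted loops.

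### 2.2 Trace Semantics

A valuation $\nu$ assigns natural numbers to the parameters. We obtain a CF-GKAT program $e[\nu]$ by unfolding counted loops from the outside in. A loop with bound $z$ becomes $z$ copies of its body, for $j=0,\dots,z-1$, with internal labels renamed apart. A `break` belonging to that loop becomes a jump past the last copy.

An *atom* is an element of $\mathrm{At}=2^T$. A sequence $\alpha_0p_1\alpha_1\cdots p_k\alpha_k$ is a *trace* from the initial indicator value $v$ if the program performs exactly $p_1,\dots,p_k$ and then terminates without failing an assertion. Here primitive tests are evaluated in $\alpha_i$ once exactly $i$ actions have been performed. This is the operational reading of the semantics in [21].

**Definition 3.** Programs $e$ and $f$ are *equivalent* if $e[\nu]$ and $f[\nu]$ have the same traces for every $\nu$ and every initial indicator value. A valuation at which this fails is *bad*.

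Suppose $e$ and $f$ are flat and contain $r$ counted loops in total. Their unfoldings depend only on the vector $z\in\mathbb N^r$ of *trip counts*. We call any $z\in\mathbb N^r$ bad if the unfoldings with these trip counts have different traces.

## 3 Decision Procedure

Throughout this section, $e$ and $f$ are flat. All constructions are effective in $T$ and $I$. Polynomial bounds treat these two sets as fixed.

### 3.1 Countdown Automata

Our automata have one counter, which can be decremented or reloaded.

**Definition 4.** A *countdown automaton* over an alphabet $\Gamma$ has a finite set $S$ of states and positive integer *reload values* $m_1,\dots,m_r$. Its *configurations* are the pairs $(s,i)$ with $i\in\mathbb N\cup\{\infty\}$. The configurations $(s,0)$ and $(s,m_\ell)$ are its *anchors*.

For each state $s$ and letter, there are two rules:

- The *zero rule* applies to $(s,0)$ and *jumps* to a specified anchor.
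- The *main rule* applies to every $(s,i)$ with $i>0$. It either *keeps* the counter and moves to $(s',i)$, *decrements* it and moves to $(s',i-1)$, or *jumps* to a specified anchor.

We set $\infty-1=\infty$. Some configurations with counter $0$ are accepting, and no others are.

Rules name anchors by $s$ and $\ell$, so we may vary the reload values without changing the rules. Write $c\sim c'$ if two configurations accept the same words. Write $c\sim_k c'$ if they agree on words of length at most $k$.

For $k\geq1$, let $R_k(s)$ be the set of states reached from $s$ by a path of non-jumping main rules that has exactly $k$ decrements and ends with a decrement. The automaton is *stable* if $R_k(s)=R_2(s)$ for all $s$ and all $k\geq2$. We then write $R(s)$ for this set.

**Lemma 5 (Lockstep).** *Let $1\le i\le j\le\infty$, with $i$ finite.*

1. *If $(u,0)\sim_k(u,j-i)$ for all $u\in R_i(s)$, then $(s,i)\sim_k(s,j)$.*
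2. *If $(s,i)\sim(s,j)$, then $(u,0)\sim(u,j-i)$ for all $u\in R_i(s)$.*

*Proof.* On any word, the two runs use the same rules and do not accept until they jump or the first counter reaches $0$. A jump takes both to the same configuration. Otherwise they arrive at $(u,0)$ and $(u,j-i)$ for some $u\in R_i(s)$, and every such $u$ occurs for some word. ∎

The next lemma says that, from $2$ upward, the counter values at a state are either pairwise inequivalent or all equivalent.

**Lemma 6 (Limit).** *In a stable automaton, suppose $(s,i)\sim(s,j)$ with $2\le i<j\le\infty$. Then $(u,0)\sim(u,\infty)$ for all $u\in R(s)$, and $(s,h)\sim(s,\infty)$ for all $h\geq2$.*

*Proof.* Put $d=j-i$. By Lemma 5(2), $(u,0)\sim(u,d)$ for all $u\in R(s)$. This is the first claim if $d=\infty$.

Suppose $d$ is finite. For $u\in R(s)$ and $h\geq1$ we have $R_h(u)\subseteq R_{h+2}(s)=R(s)$. Lemma 5(1) therefore gives $(u,kd)\sim(u,(k+1)d)$ for all $k\geq1$. Hence $(u,0)\sim(u,kd)$ for every $k$. Since $(u,kd)$ and $(u,\infty)$ agree on words shorter than $kd$, the first claim follows.

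The second claim follows from the first by Lemma 5(1). ∎

### 3.2 Converting Flat Programs to Countdown Automata

We encode a trace as the word $(\alpha_0,p_1)\cdots(\alpha_{k-1},p_k)\,\alpha_k$ over $\Gamma=(\mathrm{At}\times\Sigma)\cup\mathrm{At}$.

The binary relations on $I\times\mathrm{At}$ form a finite monoid. Choose $L\geq1$ such that $\rho^{2L}=\rho^L$ for every such relation $\rho$. This number depends only on $T$ and $I$.

Call loop $\ell$ *short* if $z_\ell<2L$, and *long* otherwise. The *shape* of $z$ records which loops are short, their trip counts, and the residues modulo $L$ of the other trip counts.

**Lemma 7 (Conversion).** *Given $e$, $f$, an initial indicator value and a shape, one can compute in polynomial time the rules of a stable countdown automaton and anchors $c_e,c_f$ with the following property. For every $z$ of that shape, set $m_\ell=\lfloor z_\ell/L\rfloor-1$ for long loops and $m_\ell=1$ for short ones. Then $c_e$ and $c_f$ accept the traces of the two unfolded programs.*

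*Proof.* Unfold the short loops. Divide each long loop into *blocks* of $L$ iterations, numbered $m_\ell,\dots,1,0$, followed by an unfolded *tail* of $z_\ell\bmod L$ iterations. We keep one copy of the block's code.

*Silent blocks.* An execution of a block is *silent* if it completes normally without an action. For a fixed atom, action-free iterations define a partial function $\sigma$ on $I$, and $\sigma^{2L}=\sigma^L$. Thus $\sigma^L(v)=v'$ implies $\sigma^L(v')=v'$. So after a silent block, all remaining blocks are silent and preserve the indicator value.

*States.* A state is an action occurrence together with an indicator value. We add two start states and states $\top,\bot$. The configuration $(s,i)$ means that the action of $s$ has just been performed in block $i$. States outside blocks are used with counter $0$, and their main rules jump to $(\bot,0)$. Only $(\top,0)$ accepts, and both $\top$ and $\bot$ always move to $(\bot,0)$.

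*Transitions.* On the letter $(\alpha,p)$, run the program under $\alpha$ to its next action, and move there if that action is $p$. On the letter $\alpha$, move to $(\top,0)$ if the program terminates without another action. In every other case, move to $(\bot,0)$.

Consider such a step from block $i\geq1$. If the next action is in the same block execution, the step keeps the counter. If it is in block $i-1$, the step decrements it. Otherwise the run fails, diverges or leaves the loop within these two blocks, or block $i-1$ is silent and the run reaches the tail. None of these outcomes depends on $i$.

Once outside the blocks, the run may enter long loops. Each time, it performs an action in the first block, fails or diverges there, leaves the loop from there, or passes silently to the tail. Hence the step ends at an anchor whose name depends on neither $i$ nor the reload values. For the same reason, a step from counter $0$ ends at an anchor. We compute each rule by simulation, detecting divergence by repetition of a program point and indicator value.

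*Stability.* Let $\rho$ relate the indicator value and atom before an iteration to those possible after its normal completion. A path defining $R_k(s)$ finishes the current block, executes $k-1$ full blocks, and reaches the first action of the next block.

Conversely, every such execution gives a path with $k$ decrements. Indeed, none of its full blocks is silent, since an action follows in a later block. So $R_k(s)$ depends on $k$ only through $\rho^{L(k-1)}$, which is constant for $k\geq2$. ∎

### 3.3 Short Refutations

Fix a stable automaton and its reload values. Pairs of configurations are unordered.

A *successor* of $\{c,c'\}$ is a pair obtained by reading a nonempty word from both configurations, stopping at the first letter on which either run jumps or reaches counter $0$. Every successor contains an anchor.

**Definition 8.** A *derivation* is a sequence of pairs that starts with $\{c_e,c_f\}$. Each later pair is obtained by one of two rules:

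- **(S)** Add a successor of an earlier pair.
- **(L)** Suppose $\{a,(s,i)\}$ and $\{a,(s,j)\}$ occur earlier, where $a$ is an anchor and $2\le i<j\le\infty$. Add $\{a,(s,\infty)\}$, or add $\{(u,0),(u,\infty)\}$ for some $u\in R(s)$.

A *refutation* is a derivation containing a pair of one accepting and one non-accepting configuration.

Rule (L) stops offsets from drifting. Once an anchor has met the same state at two counter values, every further value is accounted for.

**Lemma 9 (Short refutations).** *We have $c_e\not\sim c_f$ if and only if there is a refutation. If one exists, there is one with at most $1+|S|+5(r+1)|S|^2$ pairs.*

*Proof.* If $c_e\sim c_f$, every derived pair is equivalent. This is immediate for (S) and follows from Lemma 6 for (L). So there is no refutation.

For the converse, call a pair *covered* by a derivation $\Pi$ if one of the following holds:

- it occurs in $\Pi$;
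- it is $\{a,(s,h)\}$ with $h\geq2$, and $\Pi$ contains premises of (L) for this anchor $a$ and state $s$.

Build $\Pi$ greedily. Apply (L) whenever it gives a new pair. Otherwise add an uncovered successor, if there is one.

For a given anchor $a$ and state $s$, rule (S) adds at most two pairs $\{a,(s,h)\}$ with $h<2$, and at most two with $h\geq2$. Rule (L) adds at most one more. It also adds at most $|S|$ pairs $\{(u,0),(u,\infty)\}$ in total. There are at most $(r+1)|S|$ anchors, so the process stops within the stated bound.

Suppose the resulting $\Pi$ is not a refutation. We show by induction on $k$ that all its pairs satisfy $\sim_k$. The case $k=0$ holds by assumption.

Assume the claim for $k$. Then every covered pair satisfies $\sim_k$. To see this, take a covered pair $\{a,(s,h)\}$ outside $\Pi$. All the corresponding conclusions of (L) are in $\Pi$, so Lemma 5(1) gives

$$a\sim_k(s,\infty)\sim_k(s,h).$$

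Now read a nonempty word of length at most $k+1$ from a pair in $\Pi$. If a prefix leads to a successor, that successor is covered and at most $k$ letters remain, so the runs agree. Otherwise both runs end with positive counters and reject. This completes the induction, and hence $c_e\sim c_f$. ∎

The length of a refutation is thus independent of the trip counts. This lets us describe all bad trip counts at once.

**Proposition 10 (Linear description).** *A nondeterministic polynomial-time procedure generates integer linear systems $Ay=Cz+c$ such that $z$ is bad if and only if one of them has a solution $y$ in natural numbers.*

*Proof.* Guess an initial indicator value and a shape, and apply Lemma 7. Require each short $z_\ell$ to have its guessed value. For a long loop with guessed residue $\varepsilon_\ell$, require $z_\ell=L(m_\ell+1)+\varepsilon_\ell$ and $m_\ell\geq1$.

Next guess the non-numerical part of a refutation within the bound of Lemma 9. This consists of its states, rules, premises and anchor names, and of whether each counter is zero, finite and positive, or infinite. The finite counters become unknowns. Applications of (L) impose linear conditions on them.

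For (S), consider the graph on $S\times S$ whose edges are the letters on which neither main rule jumps. Guess the last letter of the word, the states before that letter, and the set of edges used earlier. Introduce a positive multiplicity for each guessed edge.

By Euler's theorem, these multiplicities describe a path exactly when they satisfy the flow equations and the edges, together with the start vertex, form a connected graph. We check connectivity directly.

The path is admissible exactly when each run's number of decrements is less than its initial counter. If an initial counter is zero, we require the empty path instead. The last letter determines the new counters by linear equations. We check that it makes a run jump or reach zero.

Finally, slack variables turn all inequalities into equations. ∎

*Remark.* Suppose trip counts are specified by an existential Presburger formula, for instance using subtraction or division by constants. Then Proposition 10 already places inequivalence in NP. Polynomial bounds need a further argument.

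### 3.4 Periodicity of Counterexamples

Let $N$ be a polynomial bound on $(r+2)|S|$ for all the automata of Lemma 7, and put $\theta=L(N+1)$.

We use Amitsur's theorem [1, 7] in the following form. Let $X_\gamma$, for $\gamma\in\Gamma$, be $d\times d$ matrices whose entries $\xi$ are distinct commuting indeterminates. Then some subring of $\mathrm{Mat}_d(\mathbb Q(\xi))$ contains the identity and all the $X_\gamma$, and is a division ring.

**Lemma 11 (Periodicity).** *For every bad $z$ there is $Q\geq1$ such that $z'$ is bad whenever*

- *$z'_\ell=z_\ell$ for all $\ell$ with $z_\ell<\theta$, and*
- *$z'_\ell\in z_\ell+Q\mathbb N$ for all other $\ell$.*

*Proof.* Take an automaton from Lemma 7 that witnesses that $z$ is bad. Let $m$ be its vector of reload values, and let $w$ distinguish $c_e$ from $c_f$. Put $d=|w|+1$.

For a configuration $c$, define the matrix of formal power series

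$$\phi(c)=\sum_{\gamma_1\cdots\gamma_k\text{ accepted from }c}X_{\gamma_1}\cdots X_{\gamma_k}.$$

In entry $(1,d)$, the monomial $(X_{w_1})_{12}(X_{w_2})_{23}\cdots(X_{w_{d-1}})_{d-1,d}$ arises only from $w$. So $\phi(c_e)$ and $\phi(c_f)$ differ in that entry.

*A linear system of fixed size.* Let $F_i$ be the column of matrices $\phi(s,i)$, indexed by states. Let $Y$ be the column of matrices $\phi(a)$, indexed by anchor names. The main rules give

$$F_i=KF_i+DF_{i-1}+JY\qquad(i\geq1),$$

where the blocks of $K$, $D$ and $J$ are sums of matrices $X_\gamma$. The matrix $1-K$ is invertible because $K$ has no constant term. Therefore

$$
\begin{pmatrix}F_i\\Y\end{pmatrix}=M^i\begin{pmatrix}F_0\\Y\end{pmatrix},
\qquad
M=\begin{pmatrix}(1-K)^{-1}D&(1-K)^{-1}J\\0&1\end{pmatrix}.
$$

Note that $F_0$ is part of $Y$. Use this equation for the anchors $(s,m_\ell)$, and the zero rules for the anchors $(s,0)$. We obtain a system $Y=B(m)Y+\beta$, where $\beta$ records acceptance. Since every $m_\ell\geq1$, the matrix $B(m)$ has no constant term, so $\det(1-B(m))\ne0$. Define

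$$G(m)=\det(1-B(m))\cdot\bigl(\phi(c_e)-\phi(c_f)\bigr)_{1d}.$$

By Cramer's rule, $G(m)$ is an integer polynomial in the indeterminates $\xi$ and the entries of $M^{m_1},\dots,M^{m_r}$. Neither this polynomial nor $M$ depends on $m$. We have $G(m)\ne0$. Moreover, $G(m')\neq0$ implies that $c_e\not\sim c_f$ under the reload values $m'$.

*A threshold independent of $d$.* The matrix $1-K$ has its blocks in Amitsur's division ring and is not a zero divisor, so its inverse has its blocks there too. Hence $M$ is a matrix of size at most $N$ over a division ring. The column spaces of its powers stabilize within $N$ steps. Thus $M^N=M^{N+1}Z$ for some matrix $Z$.

*Reduction to a finite field.* Consider the subring of $\mathbb Q(\xi)$ generated by the $\xi$, the entries of $M$ and $Z$, and $1/G(m)$. It is finitely generated, so its quotient by a maximal ideal is a finite field. The image of $G(m)$ in this field is nonzero.

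Let $\bar M$ be the image of $M$. The matrices $\bar M^N$ and $\bar M^{N+1}$ have the same column space, and $\bar M$ permutes this finite set. Hence $\bar M^{N+Q_0}=\bar M^N$ for some $Q_0\geq1$.

Put $Q=LQ_0$. Any $z'$ as in the statement has the same shape as $z$. Its reload values $m'$ are obtained by adding multiples of $Q_0$ to values $m_\ell\geq N$. So $G(m')$ and $G(m)$ have the same nonzero image, and $z'$ is bad. ∎

The period $Q$ may be enormous. We will need only its existence and the bound on $\theta$.

### 3.5 Algorithm, Completeness, and Complexity

**Lemma 12 (Small counterexamples).** *If some valuation is bad, then a system of Proposition 10 is satisfied by a valuation and a vector $y$ of polynomial bit length.*

*Proof.* Let $\nu$ be bad. Substitute into the bounds the values of all parameters with $\nu(n)<\theta$. The resulting coefficients have polynomial bit length.

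Let $n_1,\dots,n_k$ be the remaining parameters. Every nonconstant bound has value at least $\theta$ at $\nu$, because its coefficients are natural numbers. Bounds are also monotone and preserve congruences. By Lemma 11, there is $Q$ such that every valuation in $\nu+Q\mathbb N^k$ is bad.

Let $\mathcal M$ consist of $1$ and the monomials occurring in the bounds, and let $\delta$ be their maximal degree.

*Step 1: eliminating $y$.* Consider a solvable instance of a system $Ay=Cz+c$. Let $\Delta\geq1$ be an integer of polynomial bit length that bounds the absolute values of the minors of $A$ in all the systems.

In the lexicographically least solution, the columns with $y_j\geq\Delta$ are linearly independent. Otherwise Cramer's rule gives a nonzero integer vector $y'$, supported on those columns, with $Ay'=0$ and $|y'_j|\le\Delta$. Then $y+y'$ and $y-y'$ are both solutions, and one of them is smaller.

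Fix the values $y_j<\Delta$ in the other columns. Choose a maximal nonsingular square submatrix of the independent columns, with determinant $\pm\kappa$, where $1\le\kappa\le\Delta$. Substitute the bounds for $z$. Cramer's rule expresses each remaining unknown as $y_j=g_j/\kappa$, where $g_j$ is an integer combination of $\mathcal M$.

At any valuation, these formulas give a solution exactly when

- each $g_j$ is nonnegative and divisible by $\kappa$, and
- the remaining equations hold.

Multiplied by $\kappa$, each remaining equation has the form $g=0$, again with $g$ an integer combination of $\mathcal M$. There is a number $H\geq1$ of polynomial bit length that bounds the sum of absolute coefficients of each of these polynomials, for every system and every choice above.

*Step 2: fixing signs.* Choose weights $\omega_1,\dots,\omega_k\in\{1,\dots,|\mathcal M|^2\}$ under which the monomials of $\mathcal M$ have distinct weighted degrees. Such weights exist, because a given pair of monomials collides for at most a fraction $1/|\mathcal M|^2$ of the choices.

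For an integer $W\geq2$, call a valuation *$W$-spread* if $W^{\omega_i}\le n_i<2W^{\omega_i}$ for every $i$. A monomial of weighted degree $\omega$ then has value between $W^\omega$ and $2^\delta W^\omega$. If $W>2^\delta H$, each nonzero polynomial from Step 1 therefore has the sign of its heaviest term.

*Step 3: shrinking the valuation.* For a sufficiently large $W>2^\delta H$, the set $\nu+Q\mathbb N^k$ contains a $W$-spread valuation $\nu'$. It is bad, so Step 1 applies to some system that is solvable at $\nu'$.

Put $W_0=2^\delta H+\Delta$. Since $W_0\geq\kappa$, there is a $W_0$-spread valuation $\nu''$ with $\nu''\equiv\nu'\pmod\kappa$. All polynomials from Step 1 have the same signs, and the same residues modulo $\kappa$, at $\nu'$ and $\nu''$. So the same formulas solve the system at $\nu''$. Both $\nu''$ and this solution have polynomial bit length. ∎

*Proof of Theorem 1.* Part 2 follows from Lemma 12 and Proposition 10.

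*Membership in coNP.* To certify inequivalence, guess a system, a valuation and a solution of the size given by Lemma 12. Then evaluate the bounds and check the equations. Proposition 10 gives soundness, and Lemma 12 gives completeness. When $T$ and $I$ are part of the input, all the size bounds remain computable, so the problem remains decidable.

*Hardness.* Given a propositional formula in conjunctive normal form, read its $i$-th variable as $n_i>0$. Translate each clause into the code for its literals, followed by `assert false; label ok`. Using fresh labels, the literals are translated as follows:

```
positive:  for j < n_i do goto ok
negative:  (for j < n_i do goto skip); goto ok; label skip
```

The sequence of all clauses has a trace exactly when the valuation satisfies the formula. It is therefore equivalent to `assert false` exactly when the formula is unsatisfiable.

*Given parameter values.* For each initial indicator value, run the greedy construction of Lemma 9. It suffices to find an uncovered successor of a given pair in polynomial time.

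The pairs of decrement totals along paths between two vertices of the graph on $S\times S$ form the Parikh image of a finite automaton over two letters. By [12], this image is computable in polynomial time as a union of linear sets with at most two periods each.

Fix the final vertex, the last letter, one of these linear sets, and the run that jumps or reaches zero. The resulting successors have the form $\{a,(s,h)\}$ for fixed $a$ and $s$. The uncovered values of $h$ form polynomially many intervals. Searching one interval is an integer program with a fixed number of variables, which is solvable in polynomial time [13]. ∎

## 4 The Limits of Validation

Tests cannot compare two bounds. However, a program can use a bound to choose the *moment* at which it reads a test, and the indicator variable can keep that choice out of the trace.

For polynomials $U$ and $V$, define:

```
wait(U)   =  for k < U do p
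read      =  if t then x := 1 else x := 0
probe(U,V) = (if x = 0 then { wait(U); read; wait(V) }
                       else { wait(V); read; wait(U) }); p
```

**Lemma 13 (Probes).** *Let $h$ be the program*

$$\mathtt{probe}(u_1,v_1);\ \dots;\ \mathtt{probe}(u_k,v_k);\ \mathtt{assert}\ x=0,$$

*where all $u_i$ and $v_i$ are natural numbers. Then `x := 0; h` and `x := 1; h` have the same traces if and only if $u_i=v_i$ for some $i$.*

*Proof.* Probe $i$ always performs $u_i+v_i+1$ actions. Number the atoms preceding these actions $0,\dots,u_i+v_i$. The probe copies into $x$ the value of $t$ in atom $u_i$ if it starts with $x=0$, and in atom $v_i$ otherwise. Different probes read disjoint sets of positions.

Suppose $u_i=v_i$. On any sequence of atoms, both programs then leave probe $i$ with the same indicator value. They agree from that point on, and so have the same traces.

Otherwise, in every probe, make $t$ false in atom $u_i$ and true in atom $v_i$. Both programs then keep their initial indicator values. The first passes the final assertion and the second fails it. ∎

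*Proof of Theorem 2.* Equivalence at each valuation is decidable by unfolding [21], so the problem is in $\Pi^0_1$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], it is $\Sigma^0_1$-complete to decide whether two polynomials $U,V$ with natural coefficients agree at some tuple of natural numbers. Given $U$ and $V$, let $h$ be this program of depth two:

```
(for j < U do probe(j, V)); (for j < V do probe(j, U)); assert x = 0
```

The first loop contains a probe with equal arguments exactly when $V<U$. The second does so exactly when $U<V$. By Lemma 13, a valuation is bad for `x := 0; h` and `x := 1; h` exactly when $U=V$. Hence the two programs are equivalent exactly when this equation has no solution.

For the last claim, introduce parameters for the subterms of $U$ and $V$. This turns the equation into a system in which each side has the form $0$, $1$, $n$, $n+n'$ or $nn'$. Concatenate the two loops for every equation, and end with a single assertion. Then remove the compound bounds:

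- Unfold loops with bound $0$ or $1$.
- Split a loop over $j<n+n'$ into two loops, using $j$ in the first and $n+j$ in the second.
- Replace a loop over $j<nn'$ by nested loops over $j_1<n$ and $j_2<n'$, using $j_1n'+j_2$ for $j$.

Every argument of `wait` is now a sum of products of at most two variables. It can be implemented by loops of depth at most two with single variables as bounds. The total depth is at most four. ∎

*Remark.* In this construction, the bad valuations are exactly the solutions of $U=V$. So at depth two, counterexamples need not recur, and the least one has no computable bound.

## 5 Related Work

### 5.1 Validation of Loop Transformations

Translation validators handle loop transformations through dedicated proof rules [8] or through sound approximations such as widening [18]. They also reason about data flow, which we do not. Equivalence of systems of affine recurrence equations is undecidable [2]. That model addresses arrays by loop indices, whereas our actions and tests see no index.

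Subsequent work on CF-GKAT provides symbolic decision procedures [20] and a complete calculus [19]. These results concern programs with finitely many control states. Theorem 1 treats an infinite family of such programs at once.

### 5.2 Counters and Parametric Terms

Equivalence of deterministic one-counter automata is decidable [17] and NL-complete [3]. The idea of comparing a configuration with one whose counter never expires comes from this literature. Those automata can increment their counter, but they have no symbolic reload values. Reachability for parametric one-counter automata is studied in [9].

Comon [6] and Salzer [15] decide unification of finite terms with symbolic exponents. This is the closest earlier treatment of counted repetition with branching that we know. Our problem also has unbounded `while` loops and polynomial exponents.

Harju and Karhumäki [11] used division rings to decide equivalence of multitape automata, and Worrell [22] recast their argument using matrix algebras. Lemma 11 borrows these tools to obtain a periodicity threshold that is independent of the counterexample. Step 1 of Lemma 12 follows the observation of Haase et al. [10] that parametric integer programs have solutions given by small affine expressions.

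### 5.3 Undecidability

Boiret, Piórkowski and Schmude [4] proved equivalence undecidable for register automata over polynomials with substitution. Certifying an equality by excluding every other value in a range is the idea behind their zero test, and Section 4 uses it too.

Xiao and Sun [23] proved tree equivalence of higher-order recursion schemes undecidable. Bojańczyk, Fabiański and Stefański [5] did the same for equivalence of polyregular functions at higher-order types. The programs of Theorem 2 have neither recursion nor higher types, and they always terminate.

## 6 Conclusion and Future Work

CF-GKAT can be extended with symbolic polynomial trip counts while keeping equivalence decidable, provided counted loops are not nested. For fixed tests and indicator values, the problem is coNP-complete. At depth two, an inner bound that mentions the outer index and a single Boolean indicator make it undecidable.

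We have not settled the case in between: nested loops whose bounds mention parameters but no indices. The reduction of Section 4 needs an index in a bound. Lemma 9 needs a set of anchors whose size is independent of the trip counts, and an outer counted loop destroys that property. We also leave open whether Theorem 2 holds without indicator variables.
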